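# Time-inconsistent mean-field optimal stopping: the sharp condition and the corrected hitting rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite-horizon optimal stopping in a Brownian filtration when the reward depends on the value process and on the mean, or the law, of the stopped variables. Djehiche and Martini state that it is optimal to stop when the value process first meets the reward, provided the Lipschitz constants of the reward satisfy $\gamma_1^2+\gamma_2^2<1/16$. We work under the sharp condition $\gamma_1+\gamma_2<1$ and allow random, time-dependent rewards. After time zero, the value process is an upper envelope of Snell envelopes. It is also the uniform limit of a particle system, at rate $n^{-1/2}$ for finite-dimensional means. We characterize all optimal stopping times through standard problems with a linearly tilted reward. The first hitting time of the tilted reward is optimal when the tilted problem has a unique solution and a terminal compatibility condition holds. The untilted rule remains optimal for deterministic, time-independent recursive rewards whose value process is continuous, but it fails in general, even for arbitrarily small constants. For nondegenerate, time-homogeneous, one-dimensional diffusions, with rewards depending only on the stopped state and its law, the hitting time of a barrier is always optimal.

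## 1. Introduction

A stopping criterion that is nonlinear in the law of the stopped state does not obey the Bellman principle. The variance is the basic example. Pedersen [Ped11] and Pedersen and Peskir [PP16] solved infinite-horizon variance and mean-variance problems by fixing the mean, solving a standard problem, and then matching the mean. Gad and Matomäki [GM16] treated the infinite-horizon variance problem for linear diffusions, where randomization can be needed. Miller [Mil15] reduced nonlinear functions of $\mathbb E[\tau]$ to constrained problems. Talbi, Touzi and Zhang [TTZ21] restored dynamic programming in a weak formulation on the Wasserstein space. Finite-population limits of such formulations are studied in [He23, BEH26].

For a standard problem with a continuous reward $R$, the solution is to stop when the Snell envelope first meets $R$. This remains true when the reward involves the function $s\mapsto\mathbb E[Y_s]$ evaluated at $s=\tau$, as in the mean-field reflected BSDEs of [DEH19, DDZ21]. The situation changes when that quantity is replaced by the number $\mathbb E[Y_\tau]$. Djehiche and Martini [DM23] introduced two problems of this second kind.

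**(OSPa)** The recursive problem, with value process
$$Y_t=\operatorname*{ess\,sup}_{\tau\in\mathcal T_t}\mathbb E\big[h(Y_\tau,\mathbb E[Y_\tau])\mathbf 1_{\{\tau<T\}}+\xi\mathbf 1_{\{\tau=T\}}\,\big|\,\mathcal F_t\big].\tag{1.1}$$

**(OSPb)** The same problem with reward $h(X_\tau,\mathbb E[X_\tau])$, where $X$ is a mean-field diffusion.

They also propose the combination of the two. Their main results, Theorems 3.3 and 3.4 of [DM23], concern (1.1), with $h$ Lipschitz and $\gamma_1^2+\gamma_2^2<1/16$. They state that a system of interacting Snell envelopes converges to $Y$, and that
$$\hat\tau=\inf\{t\ge0:\ Y_t=h(Y_t,\mathbb E[Y_t])\}\wedge T\tag{1.2}$$
is optimal. The analogous rule is asserted for (OSPb) and for the variance. A corrigendum [DMc] withdraws a law of large numbers used in the argument and offers another proof of Theorem 3.3.

We treat one equation that contains both problems, with random time-dependent rewards and with dependence on the whole law of the stopped variables. The initial $\sigma$-field is trivial throughout. Our results are the following.

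1. If $\gamma_1+\gamma_2<1$, the equation has a unique solution, which may jump at $0$ and at $T$. On $(0,T)$ it is a maximum of Snell envelopes over the attainable means (Theorem 2.3). The condition cannot be weakened.
2. Under the same condition, a system in which each particle is evaluated at its own stopping time converges to $Y$. The error bound is almost sure and uniform in time, and has the optimal order $n^{-1/2}$ for finite-dimensional means (Theorem 3.1).
3. The main result, Theorem 3.2, gives a max–min formula for the value and a necessary and sufficient condition for a stopping time to be optimal. It requires no convexity or differentiability. Under a terminal compatibility condition, it gives an optimal first hitting time whenever a tilted standard problem has a unique solution. Under that compatibility condition and with finite-dimensional means, at most one coin toss at the initial time is needed to attain the value.
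4. For (1.1) with a continuous value process, which is the class used in [DM23], the rule (1.2) is optimal under $\gamma_1+\gamma_2<1$ (Corollary 2.5). We also show that this class is degenerate: $Y$ is then a martingale. Outside it, the conclusions of [DM23] can fail however small the constants are (Section 3.3). In particular, the rule stated there for (OSPb) and for the variance fails for Brownian motion with drift (Proposition 4.1).
5. For nondegenerate, time-homogeneous, one-dimensional diffusions, and rewards depending only on the stopped state and its law, a barrier hitting time is always optimal (Theorem 5.1). For analytic coefficients we identify the unique solution of the finite-horizon variance problem (Corollary 5.3).

Several tools are borrowed. The contraction norm in Section 2 is the one used in [DEH19, Section 3.2] for the time-consistent equation. Freezing the mean and adding a multiplier follows [Ken82, PP16, Mil15]. A related first-order condition for weak formulations is [PT23, Proposition 4.11]. Removing randomization by Lyapunov's theorem goes back to [DWW51], and compactness of randomized stopping times to [BC77].

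Section 2 constructs the value process. Section 3 treats the particle system and the optimal stopping times. Sections 4 and 5 concern mean-field SDEs and Markov diffusions. Two technical lemmas are proved in the appendix.

### Notation

Let $W$ be a one-dimensional Brownian motion and $\mathbb F=(\mathcal F_t)_{t\le T}$ its completed filtration. The letter $B$ denotes a separable Banach space, with norm $|\cdot|$ and dual $B^*$.

- $\mathcal T_t$ is the set of stopping times with values in $[t,T]$, and $\mathcal T_+$ is the set of a.s. positive ones. Since $\mathcal F_0$ is trivial, $\mathcal T_0=\{0\}\cup\mathcal T_+$.
- $\mathcal S(B)$ is the set of adapted $B$-valued processes $R$ that are continuous on $[0,T)$, have a left limit at $T$, and satisfy $R^*:=\sup_t|R_t|\in L^2$. We write $\mathcal S=\mathcal S(\mathbb R)$.
- $\|R\|_1=\sup_{\tau\in\mathcal T_0}\mathbb E|R_\tau|$. Stopping when $|R|$ first exceeds $\eta$ gives $\mathbb P(R^*>\eta)\le\|R\|_1/\eta$.

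We use the following result [EKPPQ97, Proposition 2.3 and Theorem 5.2]. If $R\in\mathcal S$ and $R_{T-}\le R_T$, then the Snell envelope $S$ of $R$ is continuous and belongs to $\mathcal S$. Moreover $S=M-A$, where $M$ is a martingale and $A$ is continuous and nondecreasing, starts at $0$, and increases only on $\{S=R\}$. Hence
$$S_0-\mathbb E[R_\tau]=\mathbb E[A_\tau+S_\tau-R_\tau],\qquad\tau\in\mathcal T_0.\tag{1.3}$$
The smallest optimal time is therefore $\inf\{t:S_t=R_t\}$, and the largest is $\inf\{t:A_t>0\}\wedge T$.

For general $R\in\mathcal S$, let $\mathcal U(R)$ be the Snell envelope obtained after replacing $R_T$ by $R_{T-}\vee R_T$. By Lemma 6.1, $\mathcal U_t(R)=\operatorname*{ess\,sup}_{\tau\in\mathcal T_t}\mathbb E[R_\tau|\mathcal F_t]$ for $t<T$.

## 2. Optimal stopping with a recursive reward

We consider the equation
$$Y_t=\operatorname*{ess\,sup}_{\tau\in\mathcal T_t}\mathbb E\big[h\big(\tau,Y_\tau,\mathbb E[\phi(\tau,Y_\tau)]\big)\mathbf 1_{\{\tau<T\}}+\xi\mathbf 1_{\{\tau=T\}}\,\big|\,\mathcal F_t\big],\qquad 0\le t\le T.\tag{2.1}$$

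**Assumption 2.1.** Let $C\subset B$ be closed and convex.

(i) $\xi\in L^2(\mathcal F_T)$.

(ii) For $y\in\mathbb R$ and $m\in C$, the processes $h(\cdot,y,m)$ and $\phi(\cdot,y)$ take values in $\mathbb R$ and $C$ respectively. They are continuous and adapted, with square-integrable suprema.

(iii) Almost surely, for all arguments,
$$|h(t,y,m)-h(t,y',m')|\le\gamma_1|y-y'|+\gamma_2|m-m'|,\qquad|\phi(t,y)-\phi(t,y')|\le|y-y'|.$$

We put $\gamma=\gamma_1+\gamma_2$. Equation (1.1) is the case $\phi(t,y)=y$. The combined problem is the case $\phi(t,y)=(X_t,y)$, with norm $a|x|+|y|$ on $B$. Taking $a$ large shows that the Lipschitz constant in $\mathbb E[X_\tau]$ need not be small.

For dependence on the law of $(X_\tau,Y_\tau)$, take $\phi(t,y)=\delta_{(X_t,y)}$ in the Lipschitz-free (Kantorovich–Rubinstein) space. Then $C$ is the set of laws with a first moment, equipped with the Wasserstein distance $\mathcal W_1$.

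A *solution* of (2.1) is a process $Y$ such that $\tilde Y\in\mathcal S$, where $\tilde Y=Y$ on $(0,T]$ and $\tilde Y_0=Y_{0+}$.

### 2.1. Existence, uniqueness and representation of the value process

For $Z\in\mathcal S(B)$ and $t<T$, define the set of attainable means
$$K_t=\overline{\{\mathbb E[Z_\tau]:\tau\in\mathcal T_t\}},\qquad K=K_0.$$
By Lemma 6.2, these sets are compact and convex, and $t\mapsto K_t$ is uniformly continuous for the Hausdorff distance.

Call $(H,Z)$ an *admissible pair* if $Z\in\mathcal S(B)$, if $H(\cdot,m)\in\mathcal S$ for $m\in K$, and if for some $\Gamma\in L^2$
$$\sup_t|H(t,m)-H(t,m')|\le\Gamma|m-m'|,\qquad m,m'\in K.$$
Its criterion and value are
$$J(\tau)=\mathbb E\big[H(\tau,\mathbb E[Z_\tau])\big],\qquad V=\sup_{\tau\in\mathcal T_0}J(\tau)=\sup_{\tau\in\mathcal T_+}J(\tau).$$
The two suprema agree by right-continuity at $0$.

The next lemma is the key to (2.1). At a positive time, one may use one stopping time on a small event while another fixes the mean on its complement. The conditional problem therefore separates the stopping time from its mean.

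**Lemma 2.2.** *For an admissible pair and $0<t<T$,*
$$\operatorname*{ess\,sup}_{\tau\in\mathcal T_t}\mathbb E\big[H(\tau,\mathbb E[Z_\tau])\,\big|\,\mathcal F_t\big]=\max_{m\in K_t}\mathcal U_t(H(\cdot,m)).\tag{2.2}$$
*The right-hand side is a.s. uniformly continuous on $[0,T)$ and has a square-integrable supremum.*

*Proof.* The map $m\mapsto\mathcal U(H(\cdot,m))$ is Lipschitz, uniformly in time, with constant $\sup_t\mathbb E[\Gamma|\mathcal F_t]\in L^2$. Extending it from a countable dense set gives a version that is continuous on the compact set $[0,T]\times K$. The regularity statement follows from this and the Hausdorff continuity of $K_t$.

The inequality $\le$ in (2.2) is immediate. For the converse, fix $\tau,\sigma\in\mathcal T_t$ and put $m=\mathbb E[Z_\sigma]$. Partition $\Omega$ into events $\Omega_1,\dots,\Omega_k\in\mathcal F_t$ of probability $1/k$. The stopping time $\rho_j=\tau\mathbf 1_{\Omega_j}+\sigma\mathbf 1_{\Omega_j^c}$ satisfies
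$$|\mathbb E[Z_{\rho_j}]-m|\le2\mathbb E[Z^*\mathbf 1_{\Omega_j}]\le2k^{-1/2}\|Z^*\|_{L^2}.$$
Using $\rho_j$ on $\Omega_j$ for each $j$, we see that the left-hand side of (2.2) is a.s. at least
$$\mathbb E[H(\tau,m)|\mathcal F_t]-2k^{-1/2}\|Z^*\|_{L^2}\,\mathbb E[\Gamma|\mathcal F_t].$$
Let $k\to\infty$. Then take the essential supremum over $\tau$, and the supremum over countably many such $m$ dense in $K_t$. ∎

Each $y\in\mathcal S$ defines an admissible pair, with $\Gamma=\gamma_2$:
$$H^y(t,m)=h(t,y_t,m)\mathbf 1_{\{t<T\}}+\xi\mathbf 1_{\{t=T\}},\qquad Z^y_t=\phi(t,y_t).$$

**Theorem 2.3.** *Let Assumption 2.1 hold with $\gamma<1$. Then (2.1) has a unique solution $Y$. Let $(H,Z)$ be the pair defined by $\tilde Y$, and let $y_0$ be the fixed point of $y\mapsto h(0,y,\phi(0,y))$. Then*
$$Y_t=\max_{m\in K_t}\mathcal U_t(H(\cdot,m))\quad(0<t<T),\qquad Y_0=y_0\vee V.\tag{2.3}$$
*Moreover, $Y$ is continuous at $T$ if and only if $\xi\ge h(T,\xi,\mathbb E[\phi(T,\xi)])$ a.s.*

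*Proof.* For $y\in\mathcal S$, let $\Phi(y)_t$ be the right-hand side of (2.2) for $(H^y,Z^y)$ when $t<T$, and let $\Phi(y)_T=\xi$. By Lemma 2.2, $\Phi$ maps $\mathcal S$ into itself, and (2.1) on $(0,T]$ is equivalent to $\tilde Y=\Phi(\tilde Y)$.

Put $\Delta=|y-y'|$. The left-hand side of (2.2) gives
$$|\Phi(y)_t-\Phi(y')_t|\le\gamma_1\mathcal U_t(\Delta)+\gamma_2\|\Delta\|_1.\tag{2.4}$$
By continuity this holds for all $t$ simultaneously. Since $\mathcal U(\Delta)$ is a supermartingale starting from $\|\Delta\|_1$, the map $\Phi$ is a $\gamma$-contraction for $\|\cdot\|_1$. This proves uniqueness on $(0,T]$.

For existence, set
$$m_0=\phi(0,0),\qquad c_0=\mathbb E\big[\sup_t|\phi(t,0)-m_0|\big],\qquad\Theta=|\xi|+\sup_t|h(t,0,m_0)|,$$
and consider the martingale $N_t=(\mathbb E[\Theta|\mathcal F_t]+c)/(1-\gamma_1)$. Since $\gamma_2<1-\gamma_1$, we can take $c$ so large that $\gamma_2(c_0+N_0)\le c$. Then $|y|\le N$ implies
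$$|\Phi(y)_t|\le\mathbb E[\Theta|\mathcal F_t]+\gamma_1N_t+\gamma_2(c_0+N_0)\le N_t.$$
The Picard iterates starting from $0$ are thus dominated by $N$, and their increments decay geometrically in $\|\cdot\|_1$. By the maximal inequality and the Borel–Cantelli lemma, they converge uniformly a.s. The limit belongs to $\mathcal S$ and is a fixed point.

At $t=0$, equation (2.1) reads $Y_0=h(0,Y_0,\phi(0,Y_0))\vee V$. The right-hand side is a contraction in $Y_0$, with fixed point $y_0\vee V$.

If $Y$ is continuous at $T$, letting $t\uparrow T$ in $Y_t\ge h(t,Y_t,\mathbb E[Z_t])$ gives the stated inequality. Conversely, assume that inequality and put $\delta=Y_{T-}-\xi$. By (2.3),
$$Y_{T-}=\xi\vee\max_{m\in\bigcap_tK_t}h(T,Y_{T-},m).$$
In particular $\delta\ge0$. Every $m\in\bigcap_tK_t$ satisfies $|m-\mathbb E[Z_T]|\le\mathbb E|Z_{T-}-Z_T|\le\mathbb E[\delta]$. Hence $\delta\le\gamma_1\delta+\gamma_2\mathbb E[\delta]$, and so $\delta=0$. ∎

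**Remark 2.4.** The condition $\gamma<1$ is sharp, already for (1.1). Let $\gamma_1+\gamma_2=1$ and $\xi=0$. For $h=\gamma_1y+\gamma_2m$, every $Y_t=a(T-t)$ with $a\ge0$ is a solution. For $h=1+\gamma_1y+\gamma_2m$ there is no solution, since taking $\tau=t$ gives $\mathbb E[Y_t]\ge1+\mathbb E[Y_t]$.

Equation (1.1) can now be solved explicitly. Let $g(m)$ be the unique solution of $y=h(y,m)$. Then $h(y,m)\le y$ exactly when $y\ge g(m)$. The function $g$ is Lipschitz with constant $\gamma_2/(1-\gamma_1)<1$, so there is a unique $c$ with
$$c=\max\{g(m):\ \mathbb E[\xi]\le m\le\mathbb E[\xi\vee c]\}.$$

**Corollary 2.5.** *Consider (1.1), with $h$ deterministic and independent of time, and $\gamma<1$. Then $Y_t=\mathbb E[\xi\vee c\,|\,\mathcal F_t]$ for $0<t<T$. The solution is continuous on $[0,T]$ if and only if $\xi\ge h(\xi,\mathbb E[\xi])$ a.s. In that case $Y_t=\mathbb E[\xi|\mathcal F_t]$, and (1.2) is the smallest optimal stopping time.*

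*Proof.* Put $M_t=\mathbb E[\xi\vee c\,|\,\mathcal F_t]$, and let $y=M$ on $[0,T)$ and $y_T=\xi$. For this process, $K_t=[\mathbb E[\xi],M_0]$.

For $m\in K_t$ we have $M\ge c\ge g(m)$. Hence $H^y(\cdot,m)\le M$, and so $\Phi(y)\le M$. If $m^\circ\in K_t$ satisfies $g(m^\circ)=c$, then $\xi\vee h(M_T,m^\circ)\ge M_T$, and so $\mathcal U(H^y(\cdot,m^\circ))\ge M$. Thus $\Phi(y)=y$.

The inequality $\xi\ge h(\xi,\mathbb E[\xi])$ is necessary for continuity by Theorem 2.3. If it holds, then $c=g(\mathbb E[\xi])\le\xi$, so $\tilde Y_t=\mathbb E[\xi|\mathcal F_t]$. It follows that $J(\tau)\le\mathbb E[\tilde Y_\tau]=\mathbb E[\xi]=J(T)$, so $V=\mathbb E[\xi]$. Also $y_0\le\mathbb E[\xi]$, because $h(\mathbb E[\xi],\mathbb E[\xi])\le\mathbb E[\xi]$. Therefore $Y=\tilde Y$. A stopping time $\tau$ is optimal exactly when $Y_\tau=h(Y_\tau,\mathbb E[\xi])$ on $\{\tau<T\}$, and (1.2) is the first such time. ∎

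## 3. Convergence results and optimal stopping times

For an admissible pair and $m\in K$, put
$$Q_m=\overline{\big\{\big(\mathbb E[H(\tau,m)],\mathbb E[Z_\tau]\big):\tau\in\mathcal T_0\big\}}\subset\mathbb R\times B.$$
This set is compact and convex by Lemma 6.2. The Lipschitz property of $H$ gives
$$a\le V+\mathbb E[\Gamma]\,|z-m|\qquad\text{for all }(a,z)\in Q_m.\tag{3.1}$$

### 3.1. The particle system

Let $W^1,W^2,\dots$ be independent Brownian motions. A superscript $i$ denotes the copy of an object built from $W^i$.

The system (2.4) of [DM23] evaluates every particle at the stopping time of particle $i$. Its empirical mean thus imitates $\mathbb E[Y_s]|_{s=\tau}$ rather than $\mathbb E[Y_\tau]$. We give each particle its own stopping time instead. For $n\ge2$ and $\boldsymbol\tau=(\tau_1,\dots,\tau_n)$, put
$$G^i(\boldsymbol\tau)=h^i\Big(\tau_i,Y^{i,n}_{\tau_i},\frac1{n-1}\sum_{j\ne i}\phi^j(\tau_j,Y^{j,n}_{\tau_j})\Big)\mathbf 1_{\{\tau_i<T\}}+\xi^i\mathbf 1_{\{\tau_i=T\}}.$$
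We look for processes $Y^{i,n}\in\mathcal S^i$ such that
$$Y^{i,n}_t=\operatorname*{ess\,sup}_{\boldsymbol\tau\in\mathcal T^1_t\times\dots\times\mathcal T^n_t}\mathbb E[G^i(\boldsymbol\tau)|\mathcal F^i_t],\qquad0<t\le T.\tag{3.2}$$
The initial value of the population is
$$V^n=\sup_{\boldsymbol\tau\in\mathcal T^1_0\times\dots\times\mathcal T^n_0}\frac1n\sum_{i=1}^n\mathbb E[G^i(\boldsymbol\tau)].$$
With $(H,Z)$ as in Theorem 2.3, define
$$\zeta^i(\boldsymbol\tau)=\frac1{n-1}\sum_{j\neq i}Z^j_{\tau_j},\qquad e_n=\sup_{\boldsymbol\tau}\mathbb E\big|\zeta^1(\boldsymbol\tau)-\mathbb E[\zeta^1(\boldsymbol\tau)]\big|,\qquad a_n=\frac{\gamma_2e_n}{1-\gamma}.$$

**Theorem 3.1.** *Let Assumption 2.1 hold with $\gamma<1$. Then (3.2) has a unique solution, and*
$$\max_{i\le n}\sup_{0<t\le T}|Y^{i,n}_t-Y^i_t|\le a_n\quad\text{a.s.},\qquad|V^n-V|\le a_n+\frac{\gamma_2\operatorname{diam}K}{n}.$$
*We have $e_n\to0$. If $B$ is a Hilbert space or has finite dimension, then $e_n=O(n^{-1/2})$.*

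*Proof.* Let $\Phi^n$ be the map defined by the right-hand side of (3.2). We first check that it preserves $\prod_i\mathcal S^i$.

Fix an input $(y^1,\dots,y^n)$ and an index $i$. Let $\mathcal N_t$ be the set of laws of the empirical mean in $G^i$, as $\tau_j$ ranges over $\mathcal T^j_t$ for $j\ne i$. That mean is independent of $\mathcal F^i_T$. Hence, for $t<T$, the $i$-th component of $\Phi^n$ is
$$\sup_{\nu\in\mathcal N_t}\mathcal U^i_t\Big(\int H^{y^i}(\cdot,m)\,\nu(dm)\Big).$$
The reward here is $\gamma_2$-Lipschitz in $\nu$ for $\mathcal W_1$. By (6.1), the set $\mathcal N_0$ is totally bounded for $\mathcal W_1$. Replacing each $\tau_j$ by $\tau_j\vee t$ shows that $t\mapsto\mathcal N_t$ is uniformly Hausdorff continuous. The regularity argument of Lemma 2.2 therefore applies.

As in (2.4), the $i$-th components of two images differ by at most
$$\gamma_1\mathcal U^i_t(\Delta^i)+\gamma_2\max_j\|\Delta^j\|_1,$$
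where $\Delta^j$ is the absolute difference of the $j$-th inputs. So $\Phi^n$ is a $\gamma$-contraction for $\max_i\|\cdot\|_1$, which gives uniqueness. It is also a $\gamma$-contraction for the essential supremum over $(i,t,\omega)$.

Now apply $\Phi^n$ to $(\tilde Y^1,\dots,\tilde Y^n)$. Replacing $\zeta^i(\boldsymbol\tau)$ by its expectation changes the conditional reward by at most $\gamma_2e_n$. These expectations lie in $K_t$, by convexity. They are dense in $K_t$, as one sees by taking copies of a single stopping time. They also do not involve $\tau_i$. By (2.3), the image is therefore within $\gamma_2e_n$ of the input, uniformly. Picard iteration from this input yields a solution at uniform distance at most $a_n$.

For the initial values, put $\bar m=\frac1n\sum_j\mathbb E[Z^j_{\tau_j}]$. Then $|\mathbb E[\zeta^i(\boldsymbol\tau)]-\bar m|\le\operatorname{diam}K/n$. Since $\gamma a_n+\gamma_2e_n=a_n$, we obtain
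$$\Big|\frac1n\sum_i\mathbb E[G^i(\boldsymbol\tau)]-\frac1n\sum_i\mathbb E[H^i(\tau_i,\bar m)]\Big|\le a_n+\frac{\gamma_2\operatorname{diam}K}n.\tag{3.3}$$
The second average, paired with $\bar m$, belongs to the convex set $Q_{\bar m}$. By (3.1) it is at most $V$. It equals $J(\tau)$ when all the $\tau_i$ are copies of $\tau$. This proves the bound on $V^n$.

In a Hilbert space, independence gives $e_n\le\|Z^*\|_{L^2}/\sqrt{n-1}$. In finite dimension the same holds up to a constant. In general, (6.1) and the finite-dimensional case give $e_n\le2\eta+c_\eta n^{-1/2}$ for every $\eta>0$. ∎

The order $n^{-1/2}$ cannot be improved. For $\phi=W$, $h=\gamma_2|m|$ and $\xi=0$, we have $Y=0$. Taking $\tau_i=t$ and $\tau_j=T$ for $j\ne i$ gives $Y^{i,n}_t\ge\gamma_2\sqrt{2T/(\pi(n-1))}$ for $t<T$.

### 3.2. Optimal stopping times and their convergence

By (2.3), immediate stopping is optimal for $Y_0$ exactly when $y_0\ge V$. A positive stopping time is optimal for $Y_0$ exactly when it maximizes $J$ and $V\ge y_0$. It remains to find the maximizers of $J$, which we do for an arbitrary admissible pair.

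Fix any $L>\mathbb E[\Gamma]$. For $m\in K$ and $\lambda\in B^*$, define the tilted reward, its Snell envelope and its first hitting time by
$$R^{m,\lambda}_t=H(t,m)+\langle\lambda,Z_t-m\rangle,\qquad S^{m,\lambda}=\mathcal U(R^{m,\lambda}),$$
$$\theta^{m,\lambda}=\inf\{t\ge0:S^{m,\lambda}_t=R^{m,\lambda}_t\}\wedge T.$$
The *tilted problem* is the standard problem $\sup_{\tau\in\mathcal T_0}\mathbb E[R^{m,\lambda}_\tau]$.

**Theorem 3.2.** *Let $(H,Z)$ be an admissible pair, for instance that of Theorem 2.3.*

*(a) We have*
$$V=\max_{m\in K}\ \min_{|\lambda|\le L}S^{m,\lambda}_0.\tag{3.4}$$
*Call $(m,\lambda)$ critical if $m$ attains the maximum and $\lambda$ attains the corresponding minimum.*

*(b) A stopping time $\tau$ maximizes $J$ if and only if, for some critical pair $(m,\lambda)$, it solves the tilted problem and satisfies $\mathbb E[Z_\tau]=m$. In that case $\tau\ge\theta^{m,\lambda}$.*

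*For the remaining parts, let $(m,\lambda)$ be critical and assume that*
$$Z_{T-}=Z_T,\qquad H(T-,m)\le H(T,m)\qquad\text{a.s.}\tag{3.5}$$

*(c) If the tilted problem has only one optimal stopping time, then $\theta^{m,\lambda}$ maximizes $J$, and $\mathbb E[Z_{\theta^{m,\lambda}}]=m$.*

*(d) If $\dim B<\infty$, there are $p\in[0,1]$ and $\tau\in\mathcal T_+$ such that*
$$(V,m)=p\,\big(H(0,m),Z_0\big)+(1-p)\,\big(\mathbb E[H(\tau,m)],\mathbb E[Z_\tau]\big).$$
*If in addition $\theta^{m,\lambda}>0$, one can take $p=0$, and then $\tau$ maximizes $J$.*

For the recursive problem, Theorem 2.3 shows that (3.5) holds as soon as $\xi\ge h(T,\xi,m')$ for both $m'=m$ and $m'=\mathbb E[\phi(T,\xi)]$.

*Proof.* (a) We have
$$S_0^{m,\lambda}=\max_{(a,z)\in Q_m}\big(a+\langle\lambda,z-m\rangle\big).$$
The set $Q_m$ is compact and convex, and the ball $\{|\lambda|\le L\}$ is weak\*-compact and convex. The expression is affine and continuous in each variable separately. The minimax theorem [Sio58] gives
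$$\psi(m):=\min_{|\lambda|\le L}S_0^{m,\lambda}=\max_{(a,z)\in Q_m}\big(a-L|z-m|\big).$$
Thus $\psi(m)=\sup_\tau\big(\mathbb E[H(\tau,m)]-L|\mathbb E[Z_\tau]-m|\big)$, which is Lipschitz in $m$. By (3.1), $\psi\le V$. On the other hand, $\psi(\mathbb E[Z_\tau])\ge J(\tau)$. Compactness of $K$ now yields (3.4).

Since $L>\mathbb E[\Gamma]$, inequality (3.1) also shows that
$$\psi(m)=V\iff(V,m)\in Q_m.\tag{3.6}$$

(b) Whenever $\mathbb E[Z_\tau]=m$, we have $\mathbb E[R^{m,\lambda}_\tau]=J(\tau)$ for every $\lambda$. If $J(\tau)=V$, then $m=\mathbb E[Z_\tau]$ maximizes $\psi$. Any minimizing $\lambda$ then satisfies $S_0^{m,\lambda}=V=\mathbb E[R^{m,\lambda}_\tau]$. Conversely, the stated conditions give $J(\tau)=S^{m,\lambda}_0=V$. Finally, $S^{m,\lambda}$ is a supermartingale dominating $R^{m,\lambda}$. The two processes must therefore agree at $\tau$, so $\tau\ge\theta^{m,\lambda}$.

For (c) and (d) we drop the superscripts. By (3.6), there are $\tau_k\in\mathcal T_0$ with
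$$\mathbb E[H(\tau_k,m)]\to V,\qquad\mathbb E[Z_{\tau_k}]\to m.\tag{3.7}$$
In particular $\mathbb E[R_{\tau_k}]\to S_0$. Condition (3.5) gives $R_{T-}\le R_T$, so (1.3) applies.

(c) The process $A+S-R$ is nonnegative and lower semicontinuous. Its zeros lie between the smallest and the largest optimal times, which here both equal $\theta$. By (1.3), its value at $\tau_k$ tends to $0$ in $L^1$. Along any subsequence where this convergence is almost sure, every limit point of $\tau_k(\omega)$ equals $\theta(\omega)$. Hence $\tau_k\to\theta$ in probability. Since $Z$ is continuous, $\mathbb E[Z_\theta]=m$, and (b) applies.

(d) The processes $\mathbf 1_{\{\tau_k\le t\}}$ are bounded in $L^2(\mathbb P\otimes dt)$. By weak compactness and Mazur's lemma, there are convex combinations $F^k$ of the processes with indices at least $k$ that converge $\mathbb P\otimes dt$-a.e.

For almost every $\omega$, the probability measures $dF^k(\omega)$ on $[0,T]$ then converge weakly. The distribution function $F$ of the limit is adapted, because $\mathbb F$ is right-continuous. Thus $\rho_u=\inf\{t:F_t\ge u\}$ is a stopping time for each $u\in(0,1)$.

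The paths of $Z$ are continuous and those of $H(\cdot,m)$ are upper semicontinuous. By (3.7), dominated convergence and Fatou's lemma,
$$\int_0^1\mathbb E[Z_{\rho_u}]\,du=m,\qquad\int_0^1\mathbb E[H(\rho_u,m)]\,du\ge V.$$
This pair of integrals belongs to $Q_m$, so (3.1) turns the inequality into an equality. Therefore $\int_0^1\mathbb E[R_{\rho_u}]\,du=S_0$, and almost every $\rho_u$ solves the tilted problem.

The variable $p=F_0$ is constant. We have $\rho_u=0$ for $u\le p$, and $\rho_u\in\mathcal T_+$ for $u>p$. If $p>0$, then $0$ solves the tilted problem, so $\theta=0$. If $p=1$, any $\tau$ will do.

Suppose $p<1$. By Lemma 6.2, the set $\{(\mathbb E[H(\tau,m)],\mathbb E[Z_\tau]):\tau\in\mathcal T_+\}$ is convex. In finite dimension, the average of an integrable function with values in a convex set belongs to that set. Averaging over $u\in(p,1)$ gives the required $\tau$. ∎

**Remark 3.3.** (i) The coin toss in (d) can be necessary. Let $Z_t=t$ and $H(t,m)=-t(T-t)-|m-T/2|$. Then $V=0$. A maximizer would take values in $\{0,T\}$ and have mean $T/2$, which is impossible since $\mathcal F_0$ is trivial.

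(ii) The tilt is the marginal effect of the mean. Suppose $\tau$ maximizes $J$, and $m'\mapsto\mathbb E[H(\tau,m')]$ has derivative $\lambda$ at $m=\mathbb E[Z_\tau]$. For $\sigma\in\mathcal T_0$, put $m_\epsilon=(1-\epsilon)m+\epsilon\mathbb E[Z_\sigma]$. Convexity of $Q_{m_\epsilon}$ and (3.1) give
$$(1-\epsilon)\mathbb E[H(\tau,m_\epsilon)]+\epsilon\mathbb E[H(\sigma,m_\epsilon)]\le V.$$
Differentiating at $\epsilon=0$ gives $\mathbb E[R^{m,\lambda}_\sigma]\le V$. So $\tau$ solves the tilted problem for this $\lambda$.

The optimal times of the particle system converge to the tilted hitting time.

**Proposition 3.4.** *In the setting of Theorem 3.1, suppose that the maximizer $m$ in (3.4) is unique and that the hypotheses of Theorem 3.2(c) hold. Put $\theta=\theta^{m,\lambda}$. If $V^n-\frac1n\sum_i\mathbb E[G^i(\boldsymbol\tau^n)]\to0$, then*
$$\frac1n\sum_{i=1}^n\mathbb E|\tau^n_i-\theta^i|\longrightarrow0.$$

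*Proof.* Let $\bar m_n=\frac1n\sum_i\mathbb E[Z^i_{\tau^n_i}]$ and $\alpha_n=\frac1n\sum_i\mathbb E[H^i(\tau_i^n,\bar m_n)]$. By (3.3) and Theorem 3.1, $\alpha_n\to V$. Since $(\alpha_n,\bar m_n)\in Q_{\bar m_n}$, we have $\psi(\bar m_n)\ge\alpha_n$, and hence $\bar m_n\to m$. Consequently
$$\frac1n\sum_i\big(S_0-\mathbb E[R^i_{\tau^n_i}]\big)\to0.$$
The proof of (c) shows that every maximizing sequence for the tilted problem converges to $\theta$ in probability. So for each $\eta>0$ there is $\eta'>0$ such that
$$\mathbb E|\tau-\theta|\le\eta+\frac T{\eta'}\big(S_0-\mathbb E[R_\tau]\big),\qquad\tau\in\mathcal T_0.$$
Average over $i$, let $n\to\infty$, and then let $\eta\to0$. ∎

### 3.3. Failure of the untilted rule

The following examples concern the statements of [DM23], so they do not depend on which proof is used. Throughout, $\phi(t,y)=y$, and $\kappa\in(0,1)$ may be arbitrarily small.

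**Example 3.5.** Assumption 2.1 of [DM23] does not ensure a continuous solution. When there is none, both conclusions can fail.

- Let $h=1-\kappa m$ and $\xi=0$. The particle system of [DM23] is solved by $Y^{i,n}_t=1/(1+\kappa)$ for $t<T$. Corollary 2.5 gives $Y_t=1$ on $(0,T)$.
- Let $h=0$ and $\xi=W_T$. Then $Y_t=\mathbb E[W_T^+|\mathcal F_t]>0$ for $t<T$. So $\hat\tau=T$, which earns $0<Y_0$.

**Example 3.6.** For the combined problem, continuity at $T$ does not help. Put
$$\ell_t=t(T-t),\qquad\bar\ell_t=\max_{t\le s\le T}\ell_s,\qquad h(t,y,m)=\ell_t-\kappa m,\qquad\xi=0.$$
The process $\bar\ell$ is the fixed point of $\Phi$: its attainable means are $K_t=[0,\bar\ell_t]$, and the maximum in (2.3) is reached at $m=0$. Thus $Y_t=\bar\ell_t$ for $t>0$, and $Y_0\ge J(T/2)=(1-\kappa)T^2/4$.

For every $t<T$ we have $Y_t>\ell_t-\kappa\mathbb E[Y_t]$. The untilted rule therefore stops at $T$ and earns $0$, although the problem is an arbitrarily small perturbation of a standard one. The particle system of [DM23] is solved by $\bar\ell/(1+\kappa)$, which differs from $Y$.

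## 4. Stopping a mean-field SDE

Let
$$X_t=x_0+\int_0^tb(s,X_s,\mathbb E[X_s])\,ds+\int_0^t\sigma(s,X_s,\mathbb E[X_s])\,dW_s.$$
We assume that the coefficients are Lipschitz with linear growth, uniformly in time. Then $X^*$ has moments of all orders. Let $h$ be continuous, with polynomial growth in $x$, and suppose that
$$|h(x,m)-h(x,m')|\le c(1+|x|^q)|m-m'|,\qquad m,m'\in K.\tag{4.1}$$
Take $Z=X$ and $H(t,m)=h(X_t,m)$ for $t<T$. The terminal reward $H(T,m)$ may be either a fixed $\xi\in L^2$ or $h(X_T,m)$.

This pair is admissible. Lemma 2.2 and Theorem 3.2 therefore apply to (OSPb), with no smallness condition. With the terminal reward $h(X_T,m)$, condition (3.5) is automatic.

Let $Y_t$ denote the left-hand side of (2.2), so that $Y_0=V$. Sections 4 and 5 of [DM23] propose the rule
$$\hat\tau=\inf\{t\ge0:Y_t=h(X_t,\mathbb E[X_t])\}\wedge T.$$
This rule can earn an arbitrarily small fraction of the value.

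**Proposition 4.1.** *Let $X_t=W_t+\beta t$ with $\beta>0$. Let $h(x,m)=\varphi(x-m)$, where $\varphi(x)=\kappa|x|$ with $\kappa>0$, or $\varphi(x)=x^2$. Take as terminal reward either $\xi=\varphi(W_T)$ or $h(X_T,m)$. Then $\hat\tau=T$, and*
$$J(\hat\tau)=\mathbb E[\varphi(W_T)],\qquad V\ge\tfrac12\varphi(\beta T/2).$$
*In particular, $J(\hat\tau)/V\to0$ as $\beta\to\infty$.*

*Proof.* Here $K_t=[\beta t,\beta T]$. Fix $0<t<T$ and use (2.2).

Choosing $m=\beta T$ and stopping at $t$ gives $Y_t\ge\varphi(W_t-\beta(T-t))$. Choosing $m=\beta t$ and stopping at $s\uparrow T$ gives $Y_t\ge\varphi(W_t+\beta(T-t))$, by Jensen's inequality. Hence
$$Y_t\ge\varphi\big(|W_t|+\beta(T-t)\big)>\varphi(W_t)=h(X_t,\mathbb E[X_t]).$$
By continuity, this holds for all $t\in(0,T)$ simultaneously. Also $Y_0\ge J(T)>0=h(0,0)$. Thus $\hat\tau=T$.

Now stop at time $s$ if $W_s>0$, and at $T$ otherwise. As $s\downarrow0$, the mean of the stopped state tends to $\beta T/2$. The contribution of the first event tends to $\frac12\varphi(\beta T/2)$, and that of the second is nonnegative. ∎

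### 4.1. The variance

Let $H(t,m)=(X_t-m)^2$ on $[0,T]$, so that $J(\tau)=\operatorname{Var}(X_\tau)$. Put $U^c=\mathcal U((X-c)^2)$. Theorem 3.2 shows that Pedersen's matching condition [Ped11] is necessary as well as sufficient. The minimax viewpoint appears in [GM16] for the infinite horizon.

**Corollary 4.2.** *The function $c\mapsto U^c_0$ has a unique minimizer $c^*$. We have $V=U_0^{c^*}$, and $(c^*,0)$ is critical. A stopping time maximizes the variance if and only if it is optimal for $U_0^{c^*}$ and $\mathbb E[X_\tau]=c^*$. Such a time exists if $V>(x_0-c^*)^2$.*

*Proof.* The function $U_0^c-c^2$ is convex in $c$, so $U_0^c$ is strictly convex and coercive. Let $Q$ be the closure of $\{(\mathbb E[X_\tau^2],\mathbb E[X_\tau]):\tau\in\mathcal T_0\}$, which is compact and convex. By the minimax theorem,
$$V=\max_{(a,z)\in Q}\min_c\,(a-2cz+c^2)=\min_cU_0^c.$$
For every $\tau$,
$$\operatorname{Var}(X_\tau)+(\mathbb E[X_\tau]-c^*)^2=\mathbb E[(X_\tau-c^*)^2]\le V.$$
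This gives the characterization of the maximizers. It also shows that $\mathbb E[X_{\tau_k}]\to c^*$ along every maximizing sequence. By (3.6), $c^*$ is the only maximizer in (3.4). Since $S_0^{c^*,0}=V$, the pair $(c^*,0)$ is critical. The last assertion is Theorem 3.2(d). ∎

## 5. Hitting times for Markov diffusions

Let $dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t$ with $X_0=x_0$, where $b$ and $\sigma$ are Lipschitz. We assume that $x_0$ lies in an open interval $O$ on which $\sigma\neq0$, and that the diffusion started in $O$ never leaves it. Write $\mathcal Lf=bf'+\frac12\sigma^2f''$.

We use a standard consequence of nondegeneracy: immediately after any stopping time $\theta<T$, the process $X-X_\theta$ takes both signs. In particular, $X$ returns to $X_\theta$ at times arbitrarily close to $\theta$.

Let $\phi:\mathbb R\to B$ be continuous with polynomial growth, and let $h$ be as in Section 4, now with $m\in K\subset B$. We take
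$$Z_t=\phi(X_t),\qquad H(t,m)=h(X_t,m),\qquad0\le t\le T.$$
The choice $\phi(x)=\delta_x$ allows dependence on the whole law of $X_\tau$.

A *barrier* is a closed set $D\subset[0,T]\times\mathbb R$ that contains $\{T\}\times\mathbb R$, and such that $(t,x)\in D$ implies $(s,x)\in D$ for all $s\in[t,T]$. Put $\theta_D=\inf\{t\ge0:(t,X_t)\in D\}$.

**Theorem 5.1.** *Under the assumptions of this section, the following hold.*

*(a) There is a barrier $D$ such that $\theta_D$ maximizes $J$. This time is an almost sure limit of first hitting times for standard stopping problems.*

*(b) Let $(m,\lambda)$ be critical and put $f=h(\cdot,m)+\langle\lambda,\phi-m\rangle$. Suppose that $f\in C^2(O)$ and that $\mathcal Lf$ vanishes identically on no open subinterval of $O$. Then $\theta^{m,\lambda}$ maximizes $J$, and it is the only maximizer with $\mathbb E[Z_\tau]=m$.*

Part (a) is closely related to Root's embedding [Roo69] and its optimality property [Ros76]; the passage to the limit in our proof is Root's. The use of embeddings for law-dependent criteria appears in [XZ13]. We argue directly from Theorem 3.2(c) and the following uniqueness lemma.

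**Lemma 5.2.** *Let $f$ be continuous with polynomial growth. Suppose that either $\epsilon>0$, or $\epsilon=0$ and $f$ satisfies the conditions in Theorem 5.1(b). Then $\sup_{\tau\in\mathcal T_0}\mathbb E[f(X_\tau)-\epsilon\tau^2]$ has exactly one optimal stopping time, and this is the hitting time of a barrier.*

*Proof.* Define
$$v(t,x)=\sup_{\tau\le T-t}\mathbb E_x\big[f(X_\tau)-\epsilon\tau(\tau+2t)\big].$$
This function is continuous, by continuity of the flow and the moment bounds, and it is nonincreasing in $t$. Hence $D=\{v=f\}$ is a barrier. The Snell envelope is $v(t,X_t)-\epsilon t^2$, and the smallest optimal time is $\theta=\theta_D$.

*Step 1.* Let $\epsilon=0$. We claim that, for $x\in O$ and $0<\delta\le t$,
$$v(t,x)>f(x)\quad\Longrightarrow\quad v(t-\delta,x)>v(t,x).\tag{5.1}$$
Start the diffusion at $(t,x)$, and let $\theta'$ be its hitting time of $D$. Let $I$ be the component of $\{y\in O:v(t,y)>f(y)\}$ that contains $x$. Since $D$ is a barrier, $X$ stays in $I$ before $\theta'$.

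We have $\mathbb E[f(X_{\theta'})]=v(t,x)>f(x)$. By Itô's formula, $\mathcal Lf$ must then be positive on some open interval $I_0\subset I$. It follows that $v>f$ on $[0,T)\times I_0$.

Choose a compact interval $I_1\subset I$ whose interior contains $x$ and meets $I_0$. Choose $\eta>0$ such that $v>f$ on $[t,t+\eta]\times I_1$. By nondegeneracy, with positive probability $X$ stays in $I_1$ during $[t,t+\eta]$ and in $I_0$ during $[t+\eta,T]$. On this event $\theta'=T$ and $v(T-\delta,X_T)>f(X_T)$.

By time-homogeneity, $v(s-\delta,X_s)$ is a supermartingale. Hence
$$v(t-\delta,x)\ge\mathbb E[v(\theta'-\delta,X_{\theta'})]>\mathbb E[f(X_{\theta'})]=v(t,x).$$

*Step 2.* Suppose that $\tau$ is optimal and $\mathbb P(\tau>\theta)>0$. For small $\delta>0$, the return time
$$\rho=\inf\{s\ge\theta+\delta:X_s=X_\theta\}\wedge T$$
satisfies $\mathbb P(\rho<\tau)>0$. On $\{\rho<\tau\}$, define
$$N_s=v(s-\delta,X_s)-v(s,X_s)+2\epsilon\delta(s-\rho),\qquad\rho\le s\le\tau.$$
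This process is continuous and nonnegative. It vanishes at $\rho$, because $(\rho-\delta,X_\rho)$ and $(\rho,X_\rho)$ both lie in $D$.

It is also a supermartingale. Indeed, $v(s-\delta,X_s)-\epsilon(s-\delta)^2$ is a supermartingale, while $v(s,X_s)-\epsilon s^2$ is a martingale up to the optimal time $\tau$. Their difference equals $N_s$ up to an $\mathcal F_\rho$-measurable term. Therefore $N\equiv0$ on $[\rho,\tau]$.

If $\epsilon>0$, this contradicts $\rho<\tau$. If $\epsilon=0$, then (5.1) gives $v(s,X_s)=f(X_s)$ on $[\rho,\tau]$. So $f(X)$ is a martingale on this interval, and $\mathcal Lf(X_s)=0$ there. The range of $X$ over $[\rho,\tau]$ is a nondegenerate subinterval of $O$, which contradicts the hypothesis on $f$. ∎

*Proof of Theorem 5.1.* Condition (3.5) holds because $H$ and $Z$ are continuous. Part (b) follows from Lemma 5.2 with $\epsilon=0$ and Theorem 3.2(c). For the uniqueness statement, note that a maximizer with mean $m$ solves the tilted problem.

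For (a), apply Theorem 3.2 to the admissible pair $(H(t,m)-t^2/k,\ Z)$. By Lemma 5.2, its tilted problem has a unique solution $\theta_k=\theta_{D_k}$, where $D_k$ is a barrier. By Theorem 3.2(c), $\theta_k$ maximizes $J(\tau)-\mathbb E[\tau^2]/k$. Hence $J(\theta_k)\ge V-T^2/k$.

Along a subsequence, the closed sets $D_k$ converge in the sense of Kuratowski. Their limit $D$ is again a barrier. Every limit point $t$ of $\theta_k(\omega)$ satisfies $(t,X_t)\in D$, so $\liminf_k\theta_k\ge\theta_D$.

For the reverse inequality, work on $\{\theta_D<T\}$ and fix $\eta>0$. There are times $s_1,s_2\in(\theta_D,(\theta_D+\eta)\wedge T)$ with $X_{s_1}<X_{\theta_D}<X_{s_2}$. There are also points $(t_k,x_k)\in D_k$ converging to $(\theta_D,X_{\theta_D})$. For large $k$ we have $t_k<s_1\wedge s_2$ and $X_{s_1}<x_k<X_{s_2}$. The path then meets $D_k$ before time $\theta_D+\eta$.

Thus $\theta_k\to\theta_D$ a.s., and dominated convergence gives $J(\theta_D)=V$. ∎

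**Corollary 5.3.** *The problem $\sup_{\tau\in\mathcal T_0}\operatorname{Var}(X_\tau)$ is solved by the hitting time of a barrier. If $b$ and $\sigma$ are real-analytic on $O$, it has exactly one solution, namely*
$$\tau^*=\inf\{t\ge0:\ U^{c^*}_t=(X_t-c^*)^2\},\qquad c^*=\operatorname*{arg\,min}_c\ \sup_{\tau\in\mathcal T_0}\mathbb E[(X_\tau-c)^2].$$

*Proof.* The first assertion is Theorem 5.1(a). By Corollary 4.2, the pair $(c^*,0)$ is critical and every maximizer has mean $c^*$. Moreover,
$$c^*\in\big[\mathbb E[\min_tX_t],\,\mathbb E[\max_tX_t]\big]\subset O.$$
For $f(x)=(x-c^*)^2$, the function $\mathcal Lf(x)=2(x-c^*)b(x)+\sigma^2(x)$ is analytic on $O$ and positive at $c^*$. It therefore vanishes on no interval, and Theorem 5.1(b) applies. ∎

This covers geometric Brownian motion, the Ornstein–Uhlenbeck process, and the Brownian motion with drift of Proposition 4.1.

## References

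[BC77] J. R. Baxter and R. V. Chacon, *Compactness of stopping times*, Z. Wahrsch. Verw. Gebiete 40 (1977).

[BEH26] E. Bayraktar, I. Ekren and X. He, *Mean-field optimal stopping with endogenous quantile cutoffs*, arXiv:2609.03277.

[DDZ21] B. Djehiche, R. Dumitrescu and J. Zeng, *A propagation of chaos result for weakly interacting nonlinear Snell envelopes*, arXiv:2111.14315.

[DEH19] B. Djehiche, R. Elie and S. Hamadène, *Mean-field reflected backward stochastic differential equations*, arXiv:1911.06079.

[DM23] B. Djehiche and M. Martini, *Time-inconsistent mean-field optimal stopping: A limit approach*, arXiv:2209.04174, version of March 17, 2023.

[DMc] B. Djehiche and M. Martini, *Corrigendum to 'Time-inconsistent mean-field optimal stopping: A limit approach'*, people.kth.se/~boualem/Corrigendum_MF_OS.pdf.

[DWW51] A. Dvoretzky, A. Wald and J. Wolfowitz, *Elimination of randomization in certain statistical decision procedures and zero-sum two-person games*, Ann. Math. Statist. 22 (1951).

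[EKPPQ97] N. El Karoui, C. Kapoudjian, E. Pardoux, S. Peng and M.-C. Quenez, *Reflected solutions of backward SDE's, and related obstacle problems for PDE's*, Ann. Probab. 25 (1997).

[GM16] K. S. T. Gad and P. Matomäki, *Optimal variance stopping with linear diffusions*, arXiv:1612.09167.

[He23] X. He, *On the limit theory of mean field optimal stopping with non-Markov dynamics and common noise*, arXiv:2310.00407.

[Ken82] D. P. Kennedy, *On a constrained optimal stopping problem*, J. Appl. Probab. 19 (1982).

[Mil15] C. W. Miller, *Non-linear PDE approach to time-inconsistent optimal stopping*, arXiv:1510.05766.

[Ped11] J. L. Pedersen, *Explicit solutions to some optimal variance stopping problems*, Stochastics 83 (2011).

[PP16] J. L. Pedersen and G. Peskir, *Optimal mean-variance selling strategies*, Math. Financ. Econ. 10 (2016).

[PT23] D. Possamaï and M. Talbi, *Mean-field games of optimal stopping: master equation and weak equilibria*, arXiv:2307.09278.

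[Roo69] D. H. Root, *The existence of certain stopping times on Brownian motion*, Ann. Math. Statist. 40 (1969).

[Ros76] H. Rost, *Skorokhod stopping times of minimal variance*, Séminaire de Probabilités X (1976).

[Sio58] M. Sion, *On general minimax theorems*, Pacific J. Math. 8 (1958).

[TTZ21] M. Talbi, N. Touzi and J. Zhang, *Dynamic programming equation for the mean field optimal stopping problem*, arXiv:2103.05736.

[XZ13] Z. Q. Xu and X. Y. Zhou, *Optimal stopping under probability distortion*, Ann. Appl. Probab. 23 (2013).

## 6. Appendix

**Lemma 6.1.** *For $R\in\mathcal S$ and $t<T$, we have $\mathcal U_t(R)=\operatorname*{ess\,sup}_{\tau\in\mathcal T_t}\mathbb E[R_\tau|\mathcal F_t]$.*

*Proof.* Let $\bar R$ be $R$ with its terminal value replaced by $R_{T-}\vee R_T$. Since $\bar R\ge R$, the inequality $\ge$ is clear.

Given $\tau\in\mathcal T_t$ and $s\in(t,T)$, define $\tau_s\in\mathcal T_t$ by
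$$\tau_s=s\quad\text{on }\{\tau>s\}\cap\{\mathbb E[R_{T-}-R_T|\mathcal F_s]>0\},\qquad\tau_s=\tau\quad\text{elsewhere}.$$
Since $\mathcal F_{T-}=\mathcal F_T$, the conditional expectation converges to $R_{T-}-R_T$ as $s\uparrow T$. Hence $R_{\tau_s}\to\bar R_\tau$ a.s. and in $L^1$. This gives the reverse inequality. ∎

**Lemma 6.2.** *Let $Z\in\mathcal S(B)$. The sets $K_t$, $t<T$, are compact and convex, and $t\mapsto K_t$ is uniformly continuous for the Hausdorff distance. If $\dim B<\infty$, the set $\{\mathbb E[Z_\tau]:\tau\in\mathcal T_+\}$ is itself convex.*

*Proof.* We may regard $Z$ as an integrable random element of the separable space $C([0,T];B)\times B$. Approximate it by a simple random element, and approximate each of the resulting paths by a step function. For every $\eta>0$, this gives a process $Z'$, not necessarily adapted, which takes finitely many values in $B$ and satisfies
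$$\mathbb E\big[\sup_t|Z_t-Z'_t|\big]\le\eta.\tag{6.1}$$
Thus $K$ lies within $\eta$ of a compact set. It is therefore compact, and so is each $K_t$.

For $s<t<T$ and $\tau\in\mathcal T_s$,
$$|\mathbb E[Z_{\tau\vee t}]-\mathbb E[Z_\tau]|\le\mathbb E\Big[\sup_{u,u'<T,\ |u-u'|\le t-s}|Z_u-Z_{u'}|\Big].$$
The right-hand side tends to $0$ with $t-s$. This proves the Hausdorff continuity. It also shows that positive stopping times suffice to generate $K_0$.

For convexity, let $\tau_1,\tau_2\in\mathcal T_+$ and $\theta=\tau_1\wedge\tau_2$. We first show that $\mathcal F_\theta$ has no atoms. If $E\in\mathcal F_\theta$ has positive probability, then so does $E\cap\{\theta>s\}$ for some $s>0$. The events $E\cap\{\theta>s,\,W_s\le x\}$ belong to $\mathcal F_\theta$, and their probability is continuous in $x$. So $E$ is not an atom.

For $E\in\mathcal F_\theta$, the time $\tau=\tau_1\mathbf 1_E+\tau_2\mathbf 1_{E^c}$ is a stopping time with $\tau\ge\theta$, and
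$$\mathbb E[Z_\tau]=\mathbb E[Z_{\tau_2}]+\mathbb E[\mathbf 1_E\Delta],\qquad\Delta=\mathbb E[Z_{\tau_1}-Z_{\tau_2}|\mathcal F_\theta].$$
Let $p\in[0,1]$. If $\dim B<\infty$, Lyapunov's convexity theorem provides $E$ with $\mathbb E[\mathbf 1_E\Delta]=p\,\mathbb E[\Delta]$. In general, approximate $\Delta$ in $L^1$ by a simple $\mathcal F_\theta$-measurable variable, and let $E$ contain a proportion $p$ of each of its level sets. The same identity then holds up to an arbitrarily small error, which proves that $K_t$ is convex. ∎
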